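# Distorted stochastic dominance without quantiles: a short proof of the characterization by distorted expectations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lando and Bertoli-Barsotti characterized $H$-distorted stochastic dominance through the distorted expectations whose distortion is a concave transform of $H$. We give a short proof that uses distribution functions only. One direction is a single application of Fubini's theorem, and the other is a pointwise inequality. The distortions need not be continuous or strictly increasing. No moments are required, provided that distorted expectations are compared whenever they exist as extended real numbers. The same computation shows that a concave transform of $H$ weakens the order, and a reflection gives the risk-loving case. For random variables with finite means, one chain of inequalities shows that the power-distorted orders are jointly equivalent to first-order dominance. The characterization of the mixed order stated in the 2019 preprint fails in one direction; we give a counterexample and a correct version.

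**Keywords.** Stochastic dominance, distortion function, distorted expectation, majorization.

## 1. Introduction

A stochastic order expresses the agreement of a class of decision makers on the ranking of two random variables (RVs). First-order stochastic dominance (FSD) requires the agreement of all those with monotone preferences, whereas second-order stochastic dominance (SSD) consults only the risk-averse ones. Intermediate orders can be built from intermediate classes of utility functions (Fishburn 1976; Müller et al. 2017). They can also be built, in the spirit of Yaari (1987) and Levy and Wiener (1998), by distorting the cumulative distribution functions (CDFs).

Lando and Bertoli-Barsotti (2019), hereafter LB, took the second route. Their $H$-distorted stochastic dominance ($H$-DSD) is SSD between CDFs transformed by a distortion $H$. We regard as their main result Theorem 5, which identifies a class of distorted expectations that generates this order. We also prove their other two structural results, later used in the study of order statistics by Lando et al. (2020). These are the monotonicity of the family in $H$ (their Theorem 1) and the recovery of FSD from power distortions (their Theorem 2). All references to LB concern the arXiv preprint.

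The earlier proofs known to us pass through quantile functions. LB reduce the characterization to the case of SSD, in the line of Wang and Young (1998). For that case they use the equivalence of the CDF and quantile forms of SSD (Thistle 1989), Stieltjes integration by parts and an approximation argument. Their Theorems 1 and 2 need three further lemmas. Giovagnoli and Wynn (2011, Theorems 1 and 2) had obtained a duality theorem that contains the characterization under integrability and boundedness conditions, by analysing the crossings of the two CDFs. The shortest route we know from standard results has three ingredients:

- the passage from integrated CDFs to integrated quantiles by convex conjugation (Ogryczak and Ruszczyński 2002);
- the quantile formula for a distorted expectation;
- an integral representation of concave functions.

The proof below needs none of these. Apart from basic integration theory, it uses only the fact that the chord slopes of a concave function decrease. The equivalence of the CDF and quantile forms becomes a consequence.

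The devices are classical. Monotone chord slopes come from the proof of the majorization inequality associated with Karamata (1932) and Fuchs (1947). Slicing a decreasing weight is a standard way to prove Hardy's lemma (see Bennett and Sharpley 1988). Testing with an angle function goes back to Hardy et al. (1929), and Yaari (1987) already applied majorization to distribution functions. Our contribution is to apply these devices directly to $H(F_X)$ and $H(F_Y)$, which makes the intermediate results unnecessary.

Sections 2 and 3 treat monotonicity and power distortions. Section 4 recalls the risk-loving and mixed orders, and section 5 states the characterization. The proofs are in the Appendix.

## 2. Distorted stochastic dominance

Throughout, "increasing" and "decreasing" are meant in the weak sense. A *distortion* is an increasing map $H:[0,1]\to[0,1]$ with $H(0)=0$ and $H(1)=1$. Let $X,Y$ be real RVs with CDFs $F_X,F_Y$.

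**Definition 1.** We write $X\ge_1Y$ (FSD) iff $F_X\le F_Y$. We write $X\ge_HY$ ($H$-DSD) iff
$$\int_{-\infty}^xH(F_X(t))\,dt\le\int_{-\infty}^xH(F_Y(t))\,dt,\qquad\forall x\in\mathbb R,$$
where the integrals take values in $[0,\infty]$.

**Definition 2.** A distortion $\phi$ is *less convex* (*more convex*) than $H$ iff $\phi=\psi\circ H$ for some concave (convex) distortion $\psi$.

A concave distortion lies above the identity and a convex one lies below it. Hence $\phi\ge H$ in the first case and $\phi\le H$ in the second.

For continuous and strictly increasing $H$, Definition 2 says that $\phi\circ H^{-1}$ is concave (convex). This is the notion of Chan et al. (1990) adopted by LB. For general $H$, the factorization cannot be replaced by a condition on the generalized inverse. For instance, $H(p)=\max(2p-1,0)$ has an affine generalized inverse, yet $\ge_H$ ignores the lower half of a distribution and so does not order the means.

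Let $R_f=-f''/f'$ denote the Arrow–Pratt measure.

**Theorem 1** (LB, Theorem 1)

Let $G,H$ be distortions.

1) Suppose that $G,H$ are twice differentiable, with $G',H'>0$ on $(0,1)$ so that $R_G,R_H$ are defined there. Then the following are equivalent: i) $G'/H'$ is decreasing on $(0,1)$; ii) $R_G\ge R_H$ on $(0,1)$; iii) $G$ is less convex than $H$.

2) If $G$ is less convex than $H$, then $X\ge_HY$ implies $X\ge_GY$. This part needs no smoothness.

## 3. Power-DSD

Let $H_k(p)=p^k$, $k>0$. By Theorem 1, the order $\ge_{H_k}$ becomes stronger as $k$ grows. In the limit it reaches FSD.

**Theorem 2** (LB, Theorem 2)

Let $Y$ have a finite mean, and let $K\subset(0,\infty)$ be unbounded. Then $X\ge_1Y$ iff $X\ge_{H_k}Y$ for every $k\in K$.

The statement in LB is the case $K=(0,\infty)$, with both means finite.

## 4. Risk-loving- and mixed-DSD

Integrating over right tails gives the increasing convex order between the distorted distributions.

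**Definition 3.** We write $X\ge^HY$ (*risk-loving $H$-DSD*) iff
$$\int_x^\infty[1-H(F_X(t))]\,dt\ge\int_x^\infty[1-H(F_Y(t))]\,dt,\qquad\forall x\in\mathbb R.$$
We write $X\ge_{H_1}^{H_2}Y$ (*mixed DSD*) iff $X\ge_{H_1}Y$ and $X\ge^{H_2}Y$.

Let $\tilde H(p)=1-H(1-p)$ be the dual distortion. Outside a countable set of values of $t$, we have $F_{-X}(t)=1-F_X(-t)$, and thus
$$\tilde H(F_{-X}(t))=1-H(F_X(-t)).\tag{1}$$
Integration gives
$$X\ge^HY\iff -Y\ge_{\tilde H}-X.\tag{2}$$

Definition 3 is the first of the two formulations in Definition 8 of LB. By (2), their second formulation, $-Y\ge_H-X$, is the order $\ge^{\tilde H}$. It is therefore covered on replacing $H$ by $\tilde H$.

## 5. Characterization through distorted expectations

**Definition 4.** The *distorted expectation* of $X$ under a distortion $\phi$ is
$$\rho_\phi(X)=\int_0^\infty[1-\phi(F_X(t))]\,dt-\int_{-\infty}^0\phi(F_X(t))\,dt.$$
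It is defined in $[-\infty,\infty]$ unless both integrals diverge.

When $\phi(F_X)$ is a CDF, $\rho_\phi(X)$ is its mean $\int t\,d\phi(F_X(t))$. This is the first of the three expressions that LB give for $\rho_\phi$, and the one that their Theorem 5 requires. The other two, used in their Theorem 4, equal $\rho_{\tilde\phi}$ in our notation.

**Theorem 3** (LB, Theorem 5, with part 3 corrected)

Let $H,H_1,H_2$ be distortions. In each statement, $\phi$ ranges over the distortions for which $\rho_\phi(X)$ and $\rho_\phi(Y)$ are defined.

1) $X\ge_HY$ iff $\rho_\phi(X)\ge\rho_\phi(Y)$ for every $\phi$ less convex than $H$. It suffices to test the truncations $\phi_c=\min(H/c,1)$, $0<c\le1$.

2) $X\ge^HY$ iff $\rho_\phi(X)\ge\rho_\phi(Y)$ for every $\phi$ more convex than $H$.

3) $X\ge_{H_1}^{H_2}Y$ iff $\rho_\phi(X)\ge\rho_\phi(Y)$ for every $\phi$ that is less convex than $H_1$ **or** more convex than $H_2$.

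Part 1 contains the quantile form of the order. Suppose that $H(F_X)$ is a CDF with finite mean and quantile function $Q$, and let $U$ be uniform on $(0,1)$. Then $\phi_c(F_X)$ is the CDF of $Q(cU)$, so
$$\rho_{\phi_c}(X)=\frac1c\int_0^cQ(p)\,dp.$$
If the same assumptions hold for $Y$, testing the truncations amounts to comparing integrated quantiles.

LB state part 3 with "and" in place of "or". The "only if" half of their statement follows from part 1. The "if" half is false, as the next example shows.

*Example 1.* Let $H_1,H_2$ be any strictly increasing distortions. Let $X$ equal $0$ or $1$ with equal probabilities, and let $Y$ be the constant $m=1-H_2(1/2)\in(0,1)$. Every $\phi$ more convex than $H_2$ satisfies
$$\rho_\phi(X)=1-\phi(1/2)\ge m=\rho_\phi(Y).$$
However, $X\ge_{H_1}Y$ fails, because
$$\int_{-\infty}^mH_1(F_X(t))\,dt=mH_1(1/2)>0=\int_{-\infty}^mH_1(F_Y(t))\,dt.$$

## 6. Conclusion

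Passing from $H$ to a less convex distortion multiplies the gap between the two distorted CDFs by a non-negative decreasing weight. This explains both the monotonicity of the DSD family and its consistency with distorted expectations. A truncation of $H$ gives the converse. The recovery of FSD from power distortions reduces to taking $k$-th roots in the definition of the order.

## APPENDIX

**Proof of Theorem 1, part 2, and Theorem 3, part 1**

Put $a=H(F_X)$ and $b=H(F_Y)$, which are increasing functions. For a distortion $\phi$ and $x\in[-\infty,\infty]$, write
$$D_\phi(x)=\int_{-\infty}^x[\phi(F_Y(t))-\phi(F_X(t))]\,dt$$
whenever the integral exists in $[-\infty,\infty]$.

We may assume that $\int_{-\infty}^0b<\infty$. Otherwise, every $\phi\ge H$ has $\int_{-\infty}^x\phi(F_Y)=\infty$ for all real $x$, and $\rho_\phi(Y)=-\infty$ if it is defined, so all the inequalities in question hold trivially. Under this assumption, $X\ge_HY$ means that $D_H\ge0$ on $\mathbb R$.

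*Direct implications.* Let $X\ge_HY$, and let $\phi=\psi\circ H$ with $\psi$ a concave distortion. On the set $S=\{t:a(t)\ne b(t)\}$, consider the chord slope
$$w(t)=\frac{\psi(b(t))-\psi(a(t))}{b(t)-a(t)}\ge0.$$
Both ends of the chord move to the right as $t$ grows, so $w$ is decreasing on $S$. Hence $\{t\in S:w(t)>s\}$ coincides, up to one point, with $S\cap(-\infty,\tau_s)$ for some $\tau_s\in[-\infty,\infty]$. Writing $w(t)=\int_0^\infty\mathbf 1\{w(t)>s\}\,ds$ and exchanging the integrals, we get
$$D_\phi(x)=\int_{S\cap(-\infty,x)}w\,(b-a)\,dt=\int_0^\infty D_H\big(\min(x,\tau_s)\big)\,ds\ \ge0.\tag{3}$$
The exchange is valid whenever $D_\phi(x)$ exists, by Tonelli's theorem applied to the positive and negative parts of $b-a$. If the value $D_H(\infty)$ occurs, it is non-negative as the limit of $D_H(y)$ for $y\to\infty$.

A failure of $X\ge_\phi Y$ would give $D_\phi(x)<0$ for some real $x$, and $\rho_\phi(X)<\rho_\phi(Y)$ would give $D_\phi(\infty)<0$. In both cases the subtraction is legitimate, since its two terms are unequal. Both cases contradict (3).

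*Converse.* Assume the inequalities for the truncations. Fix $x\in\mathbb R$ and put $c=a(x)$. If $c=0$, then $a$ vanishes on $(-\infty,x]$, so $D_H(x)\ge0$.

Let $c>0$. The distortion $\phi_c=\min(H/c,1)$ is less convex than $H$. Since $\phi_c(F_X)=1$ on $[x,\infty)$ and $\phi_c(F_Y)\le b/c$, both distorted expectations are defined, and
$$\infty>\rho_{\phi_c}(X)\ge\rho_{\phi_c}(Y)>-\infty.$$
The function $\min(a,c)$ equals $a$ up to $x$ and equals $c$ afterwards. Therefore
$$\min(b,c)-\min(a,c)\le(b-a)\,\mathbf 1_{(-\infty,x]}.$$
Integration over $\mathbb R$ gives $0\le c\,[\rho_{\phi_c}(X)-\rho_{\phi_c}(Y)]\le D_H(x)$. ∎

**Proof of Theorem 1, part 1**

This is the computation of Pratt (1964). The distortion $\psi=G\circ H^{-1}$ is continuous and satisfies $\psi'\circ H=G'/H'$ on $(0,1)$, so i) and iii) are equivalent. Since $(\log(G'/H'))'=R_H-R_G$, so are i) and ii). ∎

**Proof of Theorem 2**

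If $F_X\le F_Y$, then clearly $X\ge_{H_k}Y$ for all $k$. Conversely, for $x<y$ and $k\in K$ with $k>1$,
$$(y-x)F_X(x)^k\le\int_{-\infty}^yF_X(t)^k\,dt\le\int_{-\infty}^yF_Y(t)^k\,dt\le F_Y(y)^{k-1}\int_{-\infty}^yF_Y(t)\,dt.$$
The last integral equals $E\max(y-Y,0)$, which is finite. Taking $k$-th roots and letting $k\to\infty$ in $K$ gives $F_X(x)\le F_Y(y)$. Now let $y\downarrow x$. ∎

**Proof of Theorem 3, parts 2 and 3**

We have $\phi=\psi\circ H$ iff $\tilde\phi=\tilde\psi\circ\tilde H$, and $\psi$ is convex iff $\tilde\psi$ is concave. Thus $\phi$ is more convex than $H$ iff $\tilde\phi$ is less convex than $\tilde H$. By (1), applied to $\phi$, we have $\rho_{\tilde\phi}(-X)=-\rho_\phi(X)$, one side being defined iff the other is, and likewise for $Y$. In view of (2), part 2 is part 1 applied to $-Y$, $-X$ and $\tilde H$.

Part 3 is the conjunction of part 1 for $H_1$ and part 2 for $H_2$. ∎
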